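# When is the maximum of scaled multinomial variables independent of its location?

Claude

*Autonomous unpublished manuscript*

Drop $k$ balls into $m$ boxes, and give each count its own increasing affine scaling. Let $M$ be the largest scaled count, and $L$ its box. For smooth scalings, Freedman found that $M$ is asymptotically Gumbel and asymptotically independent of $L$. Here the scalings are arbitrary; it is assumed only that the box probabilities tend to 0 and the expected counts are large compared with $\log m$. Then $L$ and $M$ are asymptotically independent if and only if $M$ is asymptotically distributed like a maximum of i.i.d. normal variables. So a Gumbel limit by itself forces independence. More generally, a continuous limit law for $M$ determines the limiting amount of dependence. If the law of $M$ is asymptotically within a small distance $\delta$ of the Gumbel law, the largest possible dependence has exact order $(\log\log 1/\delta)^{-1/2}$.

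## 1. Introduction

This section states the results. Section 2 treats independent normal variables, and §3 reduces the multinomial problem to the normal one. The rate is bounded above in §4 and below in §5.

At stage $n$ there are $k$ balls and $m\ge 2$ boxes. The balls fall independently, entering box $j$ with probability $p_j>0$. A ball may miss all the boxes, so $\sum p_j\le1$. Let $N_j$ be the count in box $j$. For arbitrary $\alpha_j>0$ and real $\beta_j$, put

$$V_j=\alpha_j\,\frac{N_j-kp_j}{\sqrt{kp_j}}+\beta_j. \tag{1.1}$$

All these quantities depend on $n$. Let $M_n=\max_jV_j$, and let $L_n$ be the first index attaining it. Any normalization of $M_n$ can be absorbed into the coefficients. The growth conditions are

$$\max_j p_j\to0, \tag{1.2}$$

$$\min_j kp_j/\log m\to\infty. \tag{1.3}$$

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $G(x)=\exp(-e^{-x})$. A Gumbel law is $G$ up to location and scale.

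Freedman [7], building on work with Diaconis on histograms [3], took coefficients that follow continuous profiles whose sum has a single quadratic peak. Under stronger growth conditions, including $kp_j/(\log m)^3\to\infty$, he computed the joint limit of $(L_n,M_n)$. It is the product of a normal law and a Gumbel law. He found the independence surprising, since one expects a winner far from the peak to have a low score. The question here is which scalings produce this independence. It turns out that the answer can be read from the law of $M_n$ alone.

Dependence will be measured by

$$D(L,M)=E\sup_x\big|P(M>x\mid L)-P(M>x)\big|. \tag{1.4}$$

This dominates $|P(L\in A,M>x)-P(L\in A)P(M>x)|$ for every $x$ and every set $A$ of boxes. Total variation would be too strong, because the $V_j$ may live on disjoint lattices.

**Theorem 1.5.** *Assume (1.1)–(1.3). The chance of a tie for the maximum tends to 0. Moreover, $D(L_n,M_n)\to0$ if and only if there are real $\mu_n$, positive $\sigma_n$ and positive integers $\ell_n$ with*

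$$\sup_x\Big|P(M_n\le x)-\Phi\Big(\frac{x-\mu_n}{\sigma_n}\Big)^{\ell_n}\Big|\to0. \tag{1.6}$$

*In particular, if $M_n$ has a Gumbel limit, then $D(L_n,M_n)\to0$.*

For the next result, consider a continuous distribution function $F$, with left endpoint $x_*\ge-\infty$, of the form

$$F(x)=\prod_i\Phi\Big(\frac{x-\mu_i}{\sigma_i}\Big)\cdot\exp\Big\{-\int_{(0,\infty)}e^{-\theta x}\,\nu(d\theta)\Big\},\qquad x>x_*. \tag{1.7}$$

The product may be empty, finite or countable, the $\sigma_i$ are positive, and $\nu$ is a measure. Take independent $N(\mu_i,\sigma_i^2)$ scores, labelled $i$. Add an independent Poisson process of scores $x>x_*$, labelled $\theta$, with intensity $\theta e^{-\theta x}\nu(d\theta)\,dx$. The top score $M$ has law $F$. Let $L$ be its label, and put $D(F)=D(L,M)$.

**Theorem 1.8.** *Assume (1.1)–(1.3), and suppose the law of $M_n$ converges to a continuous $F$.*

(a) *$F$ has the form (1.7). It determines $\nu$ and the pairs $(\mu_i,\sigma_i)$, with their multiplicities.*

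(b) *$D(L_n,M_n)\to D(F)$.*

(c) *$D(F)=0$ if and only if $F$ is Gumbel or a positive integer power of a normal distribution function.*

Finally, let $D^*(\delta)$ be the supremum of $\limsup D(L_n,M_n)$ over all sequences satisfying (1.1)–(1.3) and
$$\limsup_n\,\sup_x|P(M_n\le x)-G(x)|\le\delta.$$
Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Theorem 1.9.** *There are absolute constants $c,C$ such that, for all sufficiently small $\delta>0$,*
$$c\,(\log\log 1/\delta)^{-1/2}\le D^*(\delta)\le C\,(\log\log1/\delta)^{-1/2}.$$

Some comments may help. The theorems depend on the fact that variables come in whole numbers. Indeed,
$$-\int\log\Phi(x-\mu)\,e^{-\mu}\,d\mu=Ce^{-x}.$$
So a continuum of normal variables with fractional multiplicities $e^{-\mu}d\mu$ would have an exactly Gumbel maximum, while the winner's mean would rise one for one with the winning score. The proofs must show that no array can imitate this, even with unbounded variances. An array can come extremely close, which accounts for the iterated logarithm. Condition (1.3) is also needed: Example 3.4 has a Gumbel limit without independence, with $kp_j\sim K\log m$ for any fixed $K>0$.

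As for earlier work, Theorem 1.5 shows that the independence in [7] follows from the marginal limit of $M_n$ found there. (Boxes with $\alpha_j=0$, allowed in [7], can be discarded when the limit is continuous.) Ferger [5] proves a similar independence for the standardized empirical process. For independent variables, exact independence of $L$ and $M$ is known to mean that the distribution functions are powers of one another; see [6]. An approximate form of that fact starts the "only if" half of Theorem 1.5. The criterion refers to the individual laws, however, and not to the law of $M$.

Anderson and Ghurye [1] showed that a finite product of normal distribution functions determines its factors. Theorem 1.8(a) extends this to all continuous limits of such products. Engelke, Kabluchko and Schlather [4] note that the limit problem for normal maxima with unrestricted variances is nontrivial, and confine themselves to nearly constant variances. The law of $L$ alone is studied by Davydov and Rotar [2] and, for finitely many centered normal groups, by Zhang, Miao and Mao [12]. The nondegenerate limits in [12] correspond to a finitely supported $\nu$.

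## 2. The normal case

Let $X_1,\dots,X_m$ be independent, with $X_j\sim N(\mu_j,\sigma_j^2)$ and $\sigma_j>0$. Let $M$ be the maximum, $L$ its index, and $F$ the distribution function of $M$. Put
$$\psi=-\log\Phi,\qquad g=-\psi'=\phi/\Phi,\qquad u_j(x)=(x-\mu_j)/\sigma_j,$$
$$\Lambda_j=\psi(u_j),\qquad r_j=-\Lambda_j',\qquad \Lambda=\sum\Lambda_j=-\log F,\qquad r=\sum r_j.$$
Then

$$P(L=j,\ M\in dx)=F(x)\,r_j(x)\,dx. \tag{2.1}$$

**Theorem 2.2.** *The conclusions of Theorems 1.5 and 1.8 hold for triangular arrays of independent nondegenerate normal variables, with no growth conditions.*

The main point is the uniqueness of (1.7). Since $g=\phi\sum_{\ell\ge1}\bar\Phi^{\ell-1}$ and $\phi(y+a)=\phi(y)e^{-ay-a^2/2}$,

$$g(b+a)=\phi(b)\sum_{\ell\ge1}\ \int_{y_2,\dots,y_\ell>b}e^{-a(b+y_2+\dots+y_\ell)-\ell a^2/2}\prod_{i=2}^{\ell}\phi(y_i)\,dy_i. \tag{2.3}$$

The term $\ell=1$ is $\phi(b+a)$. This turns a product of normal distribution functions into a mixture of normal densities. Such mixtures are not identifiable in general [11]; see [10] for recent work. Ours has a thin support, which permits unique continuation for the heat equation.

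**Proposition 2.4.** *Suppose*
$$\sum_i\psi\Big(\frac{x-\mu_i}{\sigma_i}\Big)+\int_{(0,\infty)} e^{-\theta x}\nu(d\theta)$$
*is finite for $x>x_1$. Its values there determine $\nu$ and the pairs $(\mu_i,\sigma_i)$, with multiplicities.*

*Proof.* Take two representations. Only finitely many $\mu_i$ exceed $x_1+1$, so we may move the origin to make $x_1<0$ and all $\mu_i<0$. The numbers $b_i=-\mu_i/\sigma_i$ are then positive. Only finitely many lie below any given bound, because $\sum\psi(b_i)<\infty$.

The terms are convex, so we may differentiate term by term. Apply (2.3) with $b=b_i$ and $a=x/\sigma_i$, and subtract the two representations. This gives a finite signed measure $\kappa$ on $\{\theta>0,\tau\ge0\}$ with

$$\int e^{-\theta x-\tau x^2/2}\,\kappa(d\theta,d\tau)=0,\qquad x\ge0. \tag{2.5}$$

Each representation contributes, with its sign, three kinds of pieces:

- the measure $\theta\,\nu(d\theta)$ on the line $\tau=0$;
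- for each $i$, an atom of mass $\phi(b_i)/\sigma_i$ at $(b_i/\sigma_i,\ 1/\sigma_i^2)$, coming from $\ell=1$;
- for each $i$ and $\ell\ge2$, a nonatomic measure on the half-line $\tau=\ell/\sigma_i^2$, $\theta\ge\ell b_i/\sigma_i$.

On piece $(i,\ell)$ we have $\theta/\sqrt\tau\ge\sqrt\ell\,b_i$. So a set on which $\theta/\sqrt\tau$ is bounded meets only finitely many of the pieces $(i,\ell)$.

Let $\gamma_t$ be the $N(0,t)$ density, and define
$$\rho(a,t)=\int_{\tau<t}\gamma_{t-\tau}(a-\theta)\,\kappa(d\theta,d\tau).$$
For $a<0$ this is bounded and continuous in $t$. Recall that

$$\int_0^\infty e^{-tx^2/2}\gamma_t(y)\,dt=e^{-x|y|}/x,\qquad x>0. \tag{2.6}$$

By (2.5) and (2.6), the Laplace transform of $\rho(a,\cdot)$ vanishes when $a<0$. Hence $\rho(a,t)=0$ for $a<0$.

Now fix $t>0$ not of the form $\ell/\sigma_i^2$. Consider complex $a$ with $|\operatorname{Re}a|<R$ and $|\operatorname{Im}a|<1$. Where $\theta>R+2$, the integrand is bounded by $\sup_{s>0}s^{-1/2}e^{-3/(2s)}$. The region $\{\theta\le R+2,\ \tau\ge t/2\}$ meets finitely many pieces, so in the rest of the integral $t-\tau$ is bounded away from 0. Therefore $\rho(\cdot,t)$ is analytic near the real line, and vanishes identically. Taking Fourier transforms,
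$$\int_{\tau<t}e^{i\xi\theta+\tau\xi^2/2}\,d\kappa=0\qquad\text{for all real }\xi.$$

Only countably many $t$ were excluded. Letting $t$ approach $t_0$ from above, and also from below if $t_0>0$, we see that $\kappa$ vanishes on every line $\tau=t_0$. The line $\tau=0$ identifies $\nu$. The atoms on the other lines identify the pairs and their multiplicities. ∎

*Proof of Theorem 2.2.* Suppose first that the distribution functions $F_n$ of $M_n$ converge to a continuous $F$. The convergence is then uniform. Move the origin to any point where $F>0$.

Code a normal law by $\omega=(\theta,\tau)=(-\mu/\sigma^2,1/\sigma^2)$, and let
$$\Omega=\{\tau>0\}\cup\{\theta>0,\ \tau=0\}.$$
For $x\ge0$ put
$$h_\omega(x)=\frac{\psi\big((\theta+\tau x)/\sqrt\tau\big)}{\psi(\theta/\sqrt\tau)}\quad(\tau>0),\qquad h_\omega(x)=e^{-\theta x}\quad(\tau=0).$$
Since $\psi(u)\sim\phi(u)/u$ as $u\to\infty$, this is continuous in $\omega\in\Omega$. Each $h_\omega$ decreases continuously from 1 to 0, so the continuity holds in the supremum norm.

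Let $\eta_n$ put mass $\Lambda_j(0)$ at the code of $X_j$, for each $j$. Then
$$-\log F_n(x)=\int h_\omega(x)\,\eta_n(d\omega),\qquad x\ge0.$$
The total masses are bounded, so all the $\eta_n$ are carried by a set $\Omega'=\Omega\cap\{\theta\ge-C\sqrt\tau\}$.

Next, the $\eta_n$ are tight. Let $s=|\theta|+\sqrt\tau$. The sets $\Omega'\cap\{1/S\le s\le S\}$ are compact, and $h_{(\theta,\tau)}(x)=h_{(\theta/s,\tau/s^2)}(sx)$. So on $\Omega'$, $h_\omega(x)$ tends uniformly to 1 as $sx\to0$, and to 0 as $sx\to\infty$. For given $x>0$ and large $S$, it follows that
$$\eta_n\{s>S\}\le2\log\frac{F_n(x)}{F_n(0)},\qquad \eta_n\{s<1/S\}\le-2\log F_n(x).$$
Take $x$ small in the first bound and large in the second.

Let $\eta$ be a subsequential limit. On $\{\tau>0\}$, the measure $\eta/\psi(\theta/\sqrt\tau)$ is a vague limit of counting measures, hence a counting measure. This gives (1.7) for $x\ge0$. By Proposition 2.4, the representation depends neither on the subsequence nor on the choice of origin. This proves 1.8(a), and shows that $\eta_n\to\eta$.

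For 1.8(b), put
$$J(\omega,F)=\sup_{x\ge0}\Big|\int_x^\infty F\,dh_\omega-(1-F(x))\int_0^\infty F\,dh_\omega\Big|.$$
Use (2.1), and discard the event $\{M_n\le0\}$, to get
$$\Big|D(L_n,M_n)-\int J(\omega,F_n)\,d\eta_n\Big|\le3F_n(0).$$
The same holds for $D(F)$, $F$ and $\eta$. Integration by parts shows that $J$ is bounded and continuous in $\omega$. Also $J(\cdot,F_n)\to J(\cdot,F)$ uniformly. So the integrals converge. Now let the origin decrease to $x_*$, so that $F(0)\to0$.

For 1.8(c), if $D(F)=0$ then $F\,dh_\omega$ is proportional to $dF$ on $(0,\infty)$ for $\eta$-almost every $\omega$. So these $h_\omega$ all coincide. Since $\log h_\omega(x)=-\theta x-\tau x^2/2+O(\log x)$ at infinity, $\eta$ is concentrated at one point. Conversely, if $\eta$ is concentrated at one point then $L$ and $M$ are independent. The case $\tau=0$ gives a Gumbel law, and $\tau>0$ gives an integer power of a normal distribution function.

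Turn to Theorem 1.5, where it suffices to argue along subsequences. If (1.6) holds, we may take $\ell_n$ constant or tending to infinity. After an affine change, $F_n\to\Phi^\ell$ or $F_n\to G$, and 1.8(b), (c) apply.

Conversely, suppose $D_n=D(L_n,M_n)\to0$. Choose $j$ so that the conditional distribution function $\tilde F_n$ of $M_n$ given $L_n=j$ is within $D_n$ of $F_n$. Let $a_n=1/P(L_n=j)$. By (2.1) and integration by parts,
$$|a_n\Lambda_j(x)+\log F_n(x)|=\Big|\int_x^\infty\frac{d(\tilde F_n-F_n)}{F_n}\Big|\le\frac{2D_n}{F_n(x)}.$$
Use this where $F_n\ge\sqrt{D_n}$, and monotonicity elsewhere, to get $\sup|F_n-\Phi(u_j)^{a_n}|\le3\sqrt{D_n}$. Along a subsequence, $a_n$ converges in $[1,\infty]$. After an affine change, $F_n$ then has a continuous limit. By 1.8(b), (c), that limit is Gumbel or an integer power of a normal distribution function. Either case gives (1.6). ∎

## 3. The multinomial case

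Under (1.3) alone, the usual normal approximation can be wrong in the relevant tails by an unbounded factor. The remedy is to choose the normal variables by matching tails instead of moments.

**Proposition 3.1.** *Assume (1.1)–(1.3). The chance of a tie for the maximum tends to 0. There are independent nondegenerate normal variables $X_1,\dots,X_m$, depending on $n$, whose maximum $M'_n$ and its index $L'_n$ satisfy*
$$d_n=\sum_j\sup_x\big|P(L_n=j,M_n>x)-P(L'_n=j,M'_n>x)\big|\to0.$$

The distribution functions of $M_n$ and $M_n'$ then differ by at most $d_n$, and the two values of $D$ by at most $3d_n$. So Theorems 1.5 and 1.8 follow from Theorem 2.2 and Proposition 3.1. The proposition needs one estimate.

**Lemma 3.2.** *Let $\lambda\to\infty$, and let $z$ be bounded below with $z=o(\sqrt\lambda)$. Put $s=1+z^+$, and suppose $\lambda'=\lambda+o(\sqrt\lambda/s)$. Let $Y,Y'$ be Poisson with means $\lambda,\lambda'$. Define $u$ by $\bar\Phi(u)=P(Y>\lambda+z\sqrt\lambda)$. Then*
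$$\sup_{t\ge0}\Big|P\Big(Y'>\lambda+\Big(z+\frac ts\Big)\sqrt\lambda\Big)-\bar\Phi\Big(u+\frac t{1+u^+}\Big)\Big|=o(\bar\Phi(u)).$$
*The same holds with "$Y'\ge$" in place of "$Y'>$".*

*Proof.* Pass to a subsequence. If $z$ converges, use the central limit theorem. Suppose $z\to\infty$, so that $u\to\infty$.

The ratio $P(Y'=i+1)/P(Y'=i)=\lambda'/(i+1)$ decreases in $i$. It equals $1-(1+o(1))z/\sqrt\lambda$ when $i=\lambda+(z+t/s)\sqrt\lambda$ with $t$ bounded. Let $i_0=\lfloor\lambda+z\sqrt\lambda\rfloor$. Summing, the tail probability in the lemma, with either inequality, is
$$(e^{-t}+o(1))\,(\sqrt\lambda/z)\,P(Y'=i_0).$$
This applies to $Y$ as well, and
$$\log\frac{P(Y'=i_0)}{P(Y=i_0)}=\frac{(i_0-\lambda)(\lambda'-\lambda)}\lambda+O\Big(\frac{(\lambda'-\lambda)^2}\lambda\Big)\to0.$$
So both terms in the lemma, divided by $\bar\Phi(u)$, tend to $e^{-t}$. Monotonicity makes the convergence uniform. ∎

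*Proof of Proposition 3.1.* Drop balls at the times of a unit-rate Poisson process, with $N_j$ counting the first $k$ balls. Let $R=(\max p_j)^{-1/8}$. Then $R\to\infty$, and eventually $R\le k^{1/8}$. Define $W_j$, $W_j^-$, $W_j^+$ by (1.1), replacing $N_j$ with the counts at times $k$, $k-R\sqrt k$, $k+R\sqrt k$. These triples are independent over $j$. With probability tending to 1, $W_j^-\le V_j\le W_j^+$ for all $j$.

Fix $\varepsilon\in(0,1)$. Shift all the $\beta_j$ by a common amount so that
$$P(\max W_j<0)\le\varepsilon\le P(\max W_j\le0).$$
Put $\lambda_j=kp_j$, $z_j=-\beta_j/\alpha_j$ and $q_j=P(W_j>0)$. Then $\sum q_j\le\log(1/\varepsilon)$ and $q_j\le1-\varepsilon$. By the central limit theorem, the $z_j$ are bounded below for large $n$.

By (1.3), choose $\zeta_n\to0$ with $\zeta_n^2\min\lambda_j/\log m\to\infty$. Call $j$ *active* if
$$z_j\le\min\big(\zeta_n\sqrt{\lambda_j},\ p_j^{-1/4}\big).$$
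By Chernoff's bound, the sum of $P(W_j\ge0)$ over the inactive $j$ is at most
$$m\exp(-\zeta_n^2\min\lambda_j/3)+\sum_j\exp(-p_j^{-1/2}/3).$$
The same bound holds for $V_j$. It tends to 0, since the terms of the last sum are uniformly $o(p_j)$.

For active $j$, the Poisson means $\lambda_j\pm R\sqrt{p_j}\sqrt{\lambda_j}$ satisfy the hypothesis of Lemma 3.2 uniformly, because $R\sqrt{p_j}(1+z_j^+)\le2Rp_j^{1/4}\to0$. Define $u_j$ by $\bar\Phi(u_j)=q_j$, and let
$$X_j=\alpha_j\frac{1+u_j^+}{1+z_j^+}\,(U_j-u_j),$$
where the $U_j$ are independent standard normal. For inactive $j$, take $X_j$ normal with $P(X_j>0)\le1/(nm)$.

For active $j$, Lemma 3.2 shows that on $[0,\infty)$ the tails of $W_j$ and $W_j^\pm$, strict or not, are within $e_j$ of the tail of $X_j$, where $e_j=o(q_j)$ uniformly. Thus $\sum e_j\to0$. In particular $P(M'_n\le0)\le\varepsilon+o(1)$.

For active $j$ and $x\ge0$, let
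$$A_j^-(x)=\{W_j^->x,\ \ W_j^->W_i^+\text{ for all active }i\ne j\},$$
$$A_j^+(x)=\{W_j^+>x,\ \ W_j^+\ge W_i^-\text{ for all active }i\ne j\}.$$
Outside one event of probability $o(1)$, all the inactive $V_i$ are negative and
$$A_j^-(x)\subset\{L_n=j,\ M_n>x\}\subset A_j^+(x).$$
Outside the same event, $A_j^-(0)$ excludes a tie.

By independence, $P(A_j^\pm(x))$ is the integral over $(x,\infty)$ of a product of distribution functions against the law of $W_j^\pm$. Replace first the factors and then the integrator by their normal counterparts. The error is at most $(q_j+e_j)\sum_ie_i+2e_j$, and these errors sum to $o(1)$. The inactive $X_i$ add a total error of at most $1/n$.

This proves $d_n\to0$ with the supremum restricted to $x\ge0$. It follows that $P(M_n\le0)\le\varepsilon+o(1)$. So the unrestricted sum is at most $2\varepsilon+o(1)$, and the chance of a tie is at most $\varepsilon+o(1)$. Undo the shift, and let $\varepsilon\to0$ slowly. ∎

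**Note 3.3.** In the other direction, any fixed family of independent normal variables is a limit of arrays satisfying (1.1)–(1.3). Keep $m$ fixed, take $p_j=k^{-1/2}$, $\alpha_j=\sigma_j$, $\beta_j=\mu_j$, and let $k\to\infty$. The multivariate central limit theorem gives $d_n\to0$.

**Example 3.4.** Fix $K>0$. Take $m=n$, $p_j=1/n$ and $k=\lceil Kn\log n\rceil$. Let $Y$ be Poisson with mean $\lambda=k/n$, and let $i_n$ be the least integer with $nP(Y\ge i_n)\le1$. By Stirling's formula, $i_n/\lambda\to\rho$, where $\rho>1$ solves $K(\rho\log\rho-\rho+1)=1$. So along a subsequence, for some $c>0$,
$$nP(Y\ge i_n+\ell)\to c\rho^{-\ell}\quad\text{for every integer }\ell.$$
These limits are unaffected if $\lambda$ changes by $o(1)$.

Let $V_j=N_j-i_n+b_j$. Choose the $b_j\in[0,1)$ so that their empirical law tends to the density proportional to $\rho^{-b}$. Comparison with the Poisson counts at times $k\pm k^{2/3}$ gives
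$$-\log P(M_n\le x)\to c'\int_0^1\rho^{-\lfloor x-b\rfloor-b}\,db=c''\rho^{-x}.$$
So the limit is Gumbel. But given $L_n=j$, the maximum avoids the interval $(b_j,b_j+1)$. Hence $D(L_n,M_n)$ stays away from 0.

## 4. The rate: upper bound

Return to the notation of §2. With Proposition 3.1, the next result gives the upper bound in Theorem 1.9.

**Proposition 4.1.** *Let $\delta$ be sufficiently small. For any finite family of independent nondegenerate normal variables with $\sup|F-G|\le\delta$,*
$$D(L,M)\le E\sum_j\big|P(L=j\mid M)-P(L=j)\big|\le C(\log\log1/\delta)^{-1/2},$$
*where $C$ is absolute.*

So in the normal case the bound holds in total variation too. Put $T=\log\log1/\delta$. The first step finds a zero-free disc for an entire function. This idea comes from Sapogov's stability theorem for Cramér's decomposition; see [9].

**Lemma 4.2.** *For complex $z$ with $|z|\le T/4$, we have $|F(z)/G(z)-1|\le\delta^c$.*

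*Proof.* We use two elementary bounds:
$$|\bar\Phi(u+iv)|\le e^{v^2/2}\bar\Phi(u)\quad(u,v\text{ real}),\qquad \bar\Phi(u+h)\le e^{-h^2/2}\bar\Phi(u)\quad(u,h\ge0).$$
Let $x_0=-T/2$. Then $F(x_0)\ge G(x_0)/2$, so $\Lambda(x_0)\le2e^{T/2}$. Let $z=x+iy$ with $|z|\le T/3$, so that $|y|\le x-x_0-1$.

If $\mu_j\le x_0+1$, the two bounds give
$$|\bar\Phi(u_j(z))|\le\bar\Phi(u_j(x_0+1))\le\Lambda_j(x_0).$$
If $\mu_j>x_0+1$, then $\Lambda_j(x_0)\ge\log2+1/(2\sigma_j^2)$, while $|\Phi(u_j(z))|\le2e^{y^2/(2\sigma_j^2)}$. In both cases $|\Phi(u_j(z))|\le\exp\{T^2\Lambda_j(x_0)\}$. Hence
$$|F(z)-G(z)|\le2\exp(2T^2e^{T/2})=\delta^{-o(1)},\qquad|z|\le T/3.$$

On the real diameter, $|F-G|\le\delta$. The two-constants theorem, applied in each half-disc, gives $|F-G|\le\delta^c$ for $|z|\le T/4$. In that disc $|G|\ge\exp(-e^{T/4})=\delta^{o(1)}$. ∎

**Lemma 4.3.** *If $\sigma_j^2\le T/10$, then $\mu_j\le-T/5$.*

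*Proof.* The entire function $\Phi$ has a complex zero $\zeta$. Otherwise, by Hadamard's theorem, $\log\Phi$ would be a nonconstant polynomial tending to 0 at $+\infty$.

So $F(\mu_j+\sigma_j\zeta)=0$, and Lemma 4.2 forces $|\mu_j+\sigma_j\zeta|>T/4$. For large $T$ this gives $|\mu_j|\ge T/5$. If $\mu_j\ge T/5$, then $F(0)\le\Phi(-\sqrt{2T/5})$, contradicting $F(0)\ge e^{-1}-\delta$. ∎

*Proof of Proposition 4.1.* By Lemma 4.2 and Cauchy's estimates, $\Lambda(x)-e^{-x}$ and its first three derivatives are $O(\delta^c)$ for real $|x|\le T/5$. In that range, therefore,
$$r(x)=(1+o(1))e^{-x},\qquad|(\log r)''(x)|\le1/T.$$

By (2.1), $\pi_j(x)=r_j(x)/r(x)$ is $P(L=j\mid M=x)$. We have $\sum\pi_j''=0$. Also $(\log g)''\ge-1$, because $\Phi$ is log-concave. So the Fisher information satisfies

$$I(x)=\sum_j\frac{\pi_j'^2}{\pi_j}=-\sum_j\pi_j(\log\pi_j)''\le(\log r)''+\sum_j\frac{\pi_j}{\sigma_j^2}. \tag{4.4}$$

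Let $h=T/20$ and $|x|\le h$. The indices with $\sigma_j^2>T/10$ contribute at most $10/T$ to the last sum. For the others, Lemma 4.3 gives
$$\frac{r_j(x)}{r_j(x-h)}\le\exp\Big\{-\frac{h(x-h/2-\mu_j)}{\sigma_j^2}\Big\}\le\exp\Big\{-\frac{T^2}{160\sigma_j^2}\Big\}.$$
The function $\tau e^{-T^2\tau/160}$ decreases for $\tau\ge10/T$. So these indices contribute at most
$$\frac{10}Te^{-T/16}\,\frac{r(x-h)}{r(x)}\le\frac1T.$$

Thus $I\le12/T$ on $[-h,h]$. By Cauchy–Schwarz, $\sum_j|\pi_j'|\le\sqrt{12/T}$ there. With $\tilde M$ an independent copy of $M$,
$$E\sum_j|\pi_j(M)-\pi_j(\tilde M)|\le2\sqrt{12/T}\;E\{|M|;\,|M|\le h\}+4P(|M|>h).$$
Since $\sup|F-G|\le\delta$, the truncated mean is bounded and the last probability is $O(e^{-h})$. Finally $E\pi_j(\tilde M)=P(L=j)$, so Jensen's inequality completes the proof. ∎

## 5. The rate: lower bound

With Note 3.3, the following result completes the proof of Theorem 1.9.

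**Proposition 5.1.** *For every sufficiently small $\delta$, there is a finite family of independent normal variables with $\sup|F-G|\le\delta$ and $D(L,M)\ge c(\log\log1/\delta)^{-1/2}$.*

We first build a continuum of normal variables whose maximum is exactly Gumbel on a half-line. Then we replace it by finitely many variables, and compute the dependence that remains. The first lemma converts a mixture of $\phi$ into a *positive* mixture of $g$.

Let $B$ be a large absolute constant, and put $\beta=0.36B^2$. For $\xi>0$, $b>B$ and $s>0$, define
$$q(\xi)=\xi^2[12-4B\xi+(\beta-4)\xi^2],\qquad w_0(b,s)=q(b-B)e^{-\beta s}.$$
For large $B$ the bracket is at least $1/2$.

**Lemma 5.2.** *There is a measurable $w$ with $w_0/2\le w\le w_0$ such that, for all $u\ge0$,*
$$\int_0^\infty\!\!\int_B^\infty g(b+e^su)\,w(b,s)\,db\,ds=\int_0^\infty\xi^4\phi(B+u+\xi)\,d\xi.$$

*Proof.* Let $f(b,s)=\phi(b+e^su)$. Then $\partial_sf=-\partial_b^2f-\partial_b(bf)$. Integration by parts gives
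$$-\frac d{ds}\Big[e^{-\beta s}\int_B^\infty(b-B)^4f\,db\Big]=\int_B^\infty fw_0\,db.$$
So the right side of the lemma equals $\iint fw_0$. It remains to correct for the difference between $g$ and $\phi$.

Let $Y$ be the diffusion with generator $\partial_y^2-y\partial_y$, started at $y$. Take $v\in I=[1.2B,\,1.2B+1]$ with $v\le y$, and let $\tau_v$ be the hitting time of $v$. The function
$$H(y,s)=f(y,s)/\phi(y)=\exp(-e^suy-e^{2s}u^2/2)$$
is space-time harmonic for $Y$, and bounded for $y\ge0$. Also, $e^{\beta t+vY_t/2}$ is a supermartingale up to $\tau_v$, since $\beta\le v^2/4$. Hence
$$H(y,s)=Ef(v,s+\tau_v)/\phi(v),\qquad Ee^{\beta\tau_v}\le e^{v(y-v)/2}.$$

In (2.3) take $a=e^su$. For $\ell\ge2$ the exponential there is $H(\bar y,\,s+\frac12\log\ell)$, where
$$\bar y=(b+y_2+\dots+y_\ell)/\sqrt\ell\ge\sqrt2B>v.$$
Start $Y$ at $\bar y$, and set $s'=\frac12\log\ell+\tau_v$. This yields positive measures $\kappa_{b,v}$ on $(0,\infty)$, not depending on $u$ or $s$, with

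$$g(b+e^su)=f(b,s)+\int f(v,s+s')\,\kappa_{b,v}(ds'). \tag{5.3}$$

To bound them, use $\int_b^\infty e^{\epsilon y}\phi(y)\,dy\le e^{\epsilon b}\phi(b)$ with $\epsilon=v/(2\sqrt\ell)\le b-1$. Since $v\le1.21B$,
$$\begin{aligned}\int e^{\beta s'}\kappa_{b,v}(ds')&\le\sum_{\ell\ge2}\ell^{\beta/2}\exp\{-\ell b^2/2+\sqrt\ell\,vb/2\}\\&\le e^{-(b-B)^2}\sum_{\ell\ge2}\exp\{-B^2(\ell/2-0.605\sqrt\ell-0.18\log\ell)\}.\end{aligned}$$
The last parenthesis exceeds $0.019$ at $\ell=2$, and its derivative exceeds $0.19$ from there on. So it is at least $\ell/200$, and the whole expression is at most $2e^{-B^2/100-(b-B)^2}$.

Extend functions of $(b,s)$ by zero to $s\le0$, and define the positive operator
$$(\mathcal Tw)(v,s)=1_I(v)\int_B^\infty\!\!\int w(b,s-s')\,\kappa_{b,v}(ds')\,db.$$
We have $\int_0^\infty q(\xi)e^{-\xi^2}d\xi=O(B^2)$, and $q(v-B)\ge1$ on $I$. So $\mathcal Tw_0\le w_0/2$ for large $B$.

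Put $w=\sum_{i\ge0}(-\mathcal T)^iw_0$. This series alternates, with terms decreasing to 0. Hence $w_0/2\le w\le w_0$ and $w+\mathcal Tw=w_0$. Averaging (5.3) over $v\in I$,
$$\iint g(b+e^su)\,w=\iint f\,(w+\mathcal Tw)=\iint fw_0.\qquad∎$$

From now on $B$ is fixed. For $\omega=(b,s,t)$ with $b>B$ and $s,t>0$, define
$$U_\omega(y)=b+e^s\Big(\frac{y+t/2}{\sqrt t}-B\Big),\qquad \mathcal N(d\omega)=\tfrac1{48}\,t^{5/2}e^{-s}w(b,s)\,db\,ds\,dt.$$
Thus $\Phi(U_\omega(\cdot))$ is a normal distribution function, with standard deviation $e^{-s}\sqrt t$. Put $y_0=2B^2$. For $0\le\lambda\le1$, let
$$\theta=\tfrac12\big(1+\sqrt{1-8i\lambda}\big),\qquad a_\lambda=\theta^{-6}/(2\theta-1).$$
Then $1\le\operatorname{Re}\theta\le2$, and $\theta=a_\lambda=1$ at $\lambda=0$.

**Lemma 5.4.** *For $y\ge y_0$,*
$$\int e^{i\lambda t}\psi(U_\omega(y))\,\mathcal N(d\omega)=a_\lambda e^{-\theta y}.$$

*Proof.* Analytic continuation of (2.6) to $x=\theta-\frac12$ gives
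$$\int_0^\infty e^{i\lambda t}\,t^{-1/2}\phi\Big(\frac{y+t/2}{\sqrt t}\Big)dt=\frac{2e^{-\theta y}}{2\theta-1}.$$
Replace $y$ by $y+y'$, integrate against $y'^4\,dy'$ over $(0,\infty)$, and substitute $y'=\xi\sqrt t$. Since $(y+t/2)/\sqrt t\ge\sqrt{2y}\ge2B$, Lemma 5.2 applies to the inner integral. We get
$$\iiint e^{i\lambda t}\,t^2g(U_\omega(y))\,w\,db\,ds\,dt=48\,\theta^{-5}e^{-\theta y}/(2\theta-1).$$
Now integrate from $y$ to $\infty$. The case $\lambda=0$ gives absolute convergence throughout. ∎

The passage to finitely many variables uses the following result of Kane [8, Theorem 4]. Consider a path-connected space with a Borel probability. Let $\mathcal V$ be a nonzero finite-dimensional space of bounded continuous real functions with mean zero, and put
$$K=\sup_{f\in\mathcal V\setminus\{0\}}\frac{\sup f}{|\inf f|}.$$
For every integer $m>(\dim\mathcal V-1)(K+1)$, there are $m$ points, not necessarily distinct, over which every $f\in\mathcal V$ sums to zero.

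**Lemma 5.5.** *For large $R$ there are points $\omega_j=(b_j,s_j,t_j)$, $j=1,\dots,m$, and a number $A\in[R^2,R^C]$ such that, uniformly in $y\ge y_0$ and $0\le\lambda\le1$,*

$$\sum_je^{i\lambda t_j}\psi(U_{\omega_j}(y))=Aa_\lambda e^{-\theta y}+O(e^{-R/2}). \tag{5.6}$$

*Proof.* For $y\ge y_0$ we have $U_\omega(y)\ge b+e^s(y+t/2)/(2\sqrt t)$. So
$$U_\omega(y)\ge\max\big(b,\ e^s,\ \sqrt t/4,\ 1/\sqrt t,\ \sqrt{y/2}\big).$$
Also $\psi(U)\le e^{-U^2/2}$ for $U\ge0$. Hence the integral in Lemma 5.4 changes by only $O(e^{-cR^2})$ when restricted to
$$Q=[B,R]\times[0,\log R]\times[R^{-2},R^2].$$
On $Q$ the density of $\mathcal N$ lies between $R^{-C}(b-B)^2$ and $R^C$, and $\mathcal N(Q)\ge c$.

Next, approximate the integrand $e^{i\lambda t}\psi(U_\omega(y))$ by polynomials in $\omega$. The function $\psi$ is analytic and bounded on $\{\operatorname{Re}U\ge1,\ |\operatorname{Im}U|\le1\}$, where $|\bar\Phi|\le e^{1/2}\bar\Phi(1)<1/2$. So for $y\le R^2$ the integrand is analytic and bounded in a complex $R^{-C}$-neighborhood of $Q$. Truncating its Chebyshev series gives a polynomial within $e^{-R}$ of it on $Q$. The degree in each variable is at most $d\le R^C$, with $d$ independent of $y$ and $\lambda$. For $y>R^2$ the zero polynomial serves.

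Let $\mathcal V$ consist of the real polynomials of these degrees that have mean zero under $\bar{\mathcal N}=\mathcal N/\mathcal N(Q)$ on $Q$. By Markov's inequality for derivatives, any $f\in\mathcal V$ has $|f|\ge\frac12\sup|f|$ on a sub-box whose sides are $1/(12d^2)$ times those of $Q$. This sub-box has probability at least $R^{-C}$. Therefore
$$\sup|f|\le R^C\int|f|\,d\bar{\mathcal N}\le2R^C|\inf f|.$$

So $K$ and $\dim\mathcal V$ are at most $R^C$. Apply Kane's theorem with $m=\lceil R^{C'}\rceil$ for a large constant $C'$, and put $A=m/\mathcal N(Q)$. The total error is $O(me^{-R}+Ae^{-cR^2})$. ∎

*Proof of Proposition 5.1.* Take $R=3\log1/\delta$. Let the $X_j$ be independent with distribution functions $\Phi(U_{\omega_j}(\cdot))$. Put $S=\log A$, which has order $\log\log1/\delta$. By (5.6) with $\lambda=0$,
$$F(S+x)=G(x)+O(e^{-R/2})\qquad\text{for }x\ge y_0-S.$$
Since $G(y_0-S)\le\exp(-R^2e^{-y_0})$, monotonicity extends this to all $x$. So the law of $M-S$ is within $\delta$ of $G$.

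To detect the dependence, use the test function $e^{i\lambda t_L}$. By (2.1),
$$E\{e^{i\lambda t_L};M>y\}=-\int_y^\infty F\,d\Big(\sum_je^{i\lambda t_j}\Lambda_j\Big).$$
Insert (5.6), bounding the contribution of the error term by integration by parts. Then replace $F$ by $G(\cdot-S)$, at a cost of $O(Ae^{-R/2})$. With $\Gamma$ having law $G$, and $\chi=a_\lambda\theta e^{-(\theta-1)S}$, the result is
$$E\{e^{i\lambda t_L};M-S>x\}=\chi\,E\{e^{-(\theta-1)\Gamma};\Gamma>x\}+O(e^{-R/3})$$
for $x\ge y_0-S$. It also holds for $x=-\infty$, because the omitted parts of both sides are $O(e^{-R/2})$.

Choose $\lambda=S^{-1/2}$. Then $\theta-1=-2i\lambda+4\lambda^2+O(\lambda^3)$, so $|\chi|\to e^{-4}$. Consequently
$$D(L,M)\ge\big|\operatorname{Cov}(e^{i\lambda t_L},1_{\{M>S\}})\big|=\big(2e^{-4}\operatorname{Cov}(\Gamma,1_{\{\Gamma>0\}})+o(1)\big)S^{-1/2}.$$
The covariance on the right is positive, so the variables $X_j-S$ have the required properties. ∎
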